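# On Approximating Optimal Costs in Timed Automata with Nonlinear Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider timed automata in which waiting $t$ time units in a location is either free or costs $f(t)$, where $f$ is a nonzero polynomial with rational coefficients that is non-negative on $[0,\infty)$. We show that optimal reachability costs can be approximated exactly when all non-negative zeros of the permitted prices are rational. In that case we compute the optimal cost within any factor $1+\varepsilon$, with no restriction on the number of clocks or on the length or duration of runs. A single irrational zero makes it undecidable whether the optimal cost is $0$ or $1$. Prices of degree at most three are therefore always approximable, while one convex quartic is not, which refutes an earlier claim about Lipschitz-continuous prices. The exact threshold problem is undecidable already for the price $t^2$. When clocks are bounded, the algorithm also handles every price that is a polynomial with non-negative rational coefficients in the clocks and the delay.

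## 1 Introduction

Timed automata [1] model real-time systems by finite control and real-valued clocks. Priced timed automata add costs for waiting and for switching, and their basic problem is to find the least cost of reaching a location. When the cost of waiting is linear in the delay, this problem is decidable [2, 3] and PSPACE-complete [6]. The reason is that an optimum can be sought at the corners of regions. Jurdziński and Trivedi [13] extended this argument to concave prices.

Many natural prices are not concave. A quadratic penalty for missing a target time is one example. Bhave, Krishna and Trivedi [4] set out to locate the boundary of decidability for general prices. They gave an undecidability construction with polynomial prices that depend on clock values, solved the piecewise-linear case, and encoded the step-bounded problem for SMT solvers.

They also stated that the optimal cost can be approximated for all Lipschitz-continuous functions of the delay when clocks are bounded [4, Theorem 2.3]. Their argument multiplies the error of one step by the diameter of the region graph, and so assumes that near-optimal runs are short. This assumption fails for convex prices, and we show that the statement itself is false.

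The later approximation algorithms that we know of concern linear prices. They treat several cost variables [11, 16] or time-bounded games [20]. We know of no earlier algorithm that approximates the optimal cost even when $t^2$ is the only nonzero price.

In this paper we give such an algorithm and determine its limits for polynomial delay prices. What decides approximability is whether the zeros of the price are rational. If they are, a slight stretching of time changes every cost by a small *factor*, however small that cost is. We show that after such stretching every run can be rearranged into boundedly many nested loops, and we optimize over those in the theory of the reals. If a zero is irrational, it can be used to simulate counters. Cheating in one simulation is cheap, but nested repetition raises the total cost of cheating to a constant.

Several ingredients have precedents. The use of an irrational constant to encode counters is due to Miller [14], who treated exact guards. Our proof for $t^2$ uses a vanishing exit penalty, as do Bouyer, Jaziri and Markey [7], and Turakainen's device of adding an all-ones matrix [19]. The rearrangement of runs is in the spirit of Simon's factorization forests [17] and of Colcombet and Daviaud's approximation of min-plus products [9]. In the latter the error is proportional to the length of the product, whereas we need relative errors. One step uses the shifting technique of [12]. Iterating difference constraints by means of shortest paths follows [10, 8].

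The next section gives the definitions and states the results. Section 3 proves the two undecidability theorems. Section 4 shows how to compress runs, and Section 5 optimizes over compressed runs and completes the algorithm.

## 2 Priced Timed Automata

We write $\mathbb R^+=[0,\infty)$. A set or function is *semialgebraic* if it is first-order definable in $(\mathbb R,+,\cdot,<)$ without parameters, and it is given by a defining formula. We use two standard facts [5, 18].

- The first-order theory of the reals is decidable. The infimum of a nonempty semialgebraic subset of $\mathbb R^+$ is an algebraic number that can be computed.
- A semialgebraic function that is positive and bounded on some interval $(0,s_0)$ is asymptotic to $cs^a$ as $s\to0$, for some $c>0$ and $a\ge0$.

**Timed automata.** Let $X$ be a finite nonempty set of clocks. A guard is a conjunction of constraints $x\sim c$, with $x\in X$, $c$ rational and ${\sim}\in\{<,\le,=,\ge,>\}$. A timed automaton has finitely many locations, each with a guard as its invariant, and finitely many edges, each with a guard and a set of clocks to reset. A *move* from $(\ell,\nu)$, where $\nu:X\to\mathbb R^+$, waits for a time $t\ge0$ and then takes an edge whose guard holds at $\nu+t$. Invariants must hold throughout. A *run* is a finite sequence of consecutive moves. Clocks are *bounded* if every invariant bounds every clock from above.

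**Priced timed automata.** A priced timed automaton also has a price $\pi_\ell(\nu,t)\ge0$ for each location and a price $\psi(e)\in\mathbb N$ for each edge. A move from $(\ell,\nu)$ with delay $t$ and edge $e$ costs $\pi_\ell(\nu,t)+\psi(e)$, and the cost of a run is the sum over its moves. We let $\mathrm{OptCost}(\ell,\ell')$ be the infimum of the costs of runs from $(\ell,\mathbf 0)$ to $\ell'$. The *cost-optimal reachability problem* asks whether $\mathrm{OptCost}(\ell,\ell')\le B$ for a given rational $B$.

For a set $\mathcal F$ of functions $\mathbb R^+\to\mathbb R^+$, an automaton is *$\mathcal F$-priced* if each $\pi_\ell(\nu,t)$ is either $0$ or $f(t)$ for some $f\in\mathcal F$.

**Summary of our results.** We first show that exact answers are out of reach for the simplest convex price.

**Theorem 2.1.** *The cost-optimal reachability problem is undecidable for $\{t^2\}$-priced timed automata with a fixed number of bounded clocks.*

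An irrational zero rules out approximate answers too.

**Theorem 2.2.** *Let $f:\mathbb R^+\to\mathbb R^+$ be continuous and semialgebraic, with an isolated irrational zero. Given an $\{f\}$-priced timed automaton with the promise that $\mathrm{OptCost}(\ell,\ell')\in\{0,1\}$, it is undecidable which case holds. This remains true for bounded clocks whose number depends only on $f$.*

An example is $f(t)=(t^2+2t-1)^2$, which is convex on $\mathbb R^+$ and vanishes at $\sqrt2-1$. For this price our construction uses only integer guards and evaluates $f$ only on $[0,1]$. We may thus replace $f$ by the Lipschitz function $\min(f,4)$. This contradicts [4, Theorem 2.3], taking $B=0$ and $\varepsilon=1/2$ there.

**Definition.** A semialgebraic function $g:\mathbb R^+\to\mathbb R^+$ is *rationally rooted* if it is bounded on bounded intervals, and finitely many rational points cut $\mathbb R^+$ into open intervals on each of which $g$ is continuous and either identically zero or nowhere zero. A priced timed automaton is *admissible* if one of the following holds.

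1. Every location price is a rationally rooted function of the delay.
2. Clocks are bounded, and every location price is a polynomial with non-negative rational coefficients in terms of the form $g(t)$, $g(\nu(x))$ and $g(\nu(x)+t)$, where each $g$ is rationally rooted.

The second case includes penalties $(\nu(x)+t-c)^2$ for missing a rational target time $c$. It also includes the integral over the delay of any cost rate that is a polynomial in the clocks with non-negative rational coefficients. Our main result is the following.

**Theorem 2.3.** *Given an admissible priced timed automaton, locations $\ell,\ell'$ and a rational $\varepsilon>0$, one can decide whether $\mathrm{OptCost}(\ell,\ell')$ is finite and, if so, compute an algebraic number $V$ with*
$$V\le \mathrm{OptCost}(\ell,\ell')\le(1+\varepsilon)V .$$
*In particular, it is decidable whether the optimal cost is zero.*

**Corollary 2.4.** *Let $\mathcal F$ be a set of continuous semialgebraic functions $\mathbb R^+\to\mathbb R^+$, each with finitely many zeros. Optimal costs of $\mathcal F$-priced timed automata can be computed to any given precision if and only if all zeros of all members of $\mathcal F$ are rational.*

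*In particular, this is possible for the set of all polynomials in $\mathbb Q[t]$ that are non-negative on $\mathbb R^+$ and have degree at most $d$ if and only if $d\le3$.*

**Proof.** The first statement combines Theorems 2.2 and 2.3. A positive zero of a nonzero polynomial that is non-negative on $\mathbb R^+$ has even multiplicity. If the zero is irrational, the square of its minimal polynomial is a factor, so the degree is at least four. The example above has degree four. ∎

## 3 Undecidability

Both reductions start from the halting problem for deterministic two-counter machines [15]. An instruction of such a machine either increments a counter, or tests a counter for zero and decrements it if it is positive. We describe the automata as programs.

**Phase programs.** A *register* $r$ is implemented by a clock $x_r$. Its value, or *phase*, is the common fractional part of the times at which $x_r$ is an integer. We view phases as points of $[0,1)$ or of the circle $\mathbb R/\mathbb Z$. One register always has phase $0$.

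All clocks are bounded by a large integer $H$. Locations of price zero have self-loops that reset $x_r$ at integer values, which preserves its phase. With two auxiliary clocks, the following instructions cost nothing.

- *Guess $r$:* reset $x_r$ at an arbitrary time.
- *Assign $r:=s$:* reset $x_r$ when $x_s$ is an integer.
- *Test $r=s$:* wait until both clocks are integers.
- *Test $r<s$:* observe times of phases $0,r,s$ in this order within less than one time unit, the last two being distinct.

The remaining instructions spend a single delay in a priced location without self-loops.

- *Pay $(r-s)^2$:* enter a location of price $t^2$ at the smaller phase, and leave at the other phase less than one time unit later.
- *Rotate $r$ forward:* enter a location of price $f$ at phase $r$. Leave after a delay $t$ in a fixed interval $J$, resetting $x_r$. This replaces $r$ by $r+t$ at cost $f(t)$.
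- *Rotate $r$ backward:* guess $s$, enter such a location at phase $s$, leave at phase $r$ after a delay $t\in J$, and assign $r:=s$. This replaces $r$ by $r-t$ at cost $f(t)$.

Each instruction can be performed in bounded time, so a sufficiently large $H$ is no restriction.

**Proof of Theorem 2.1.** Let $M$ be a two-counter machine. Four registers $x=(x_0,x_1,x_2,x_3)$ encode its counters as
$$c_i=\frac{x_i-x_0}{x_3-x_0}\qquad(i=1,2).$$
Initially $x=(0,0,0,\frac12)$. Call each branch of an instruction a *rule*. A zero branch is guarded by $x_i=x_0$ and a positive branch by $x_i\ge x_3$. For a rule that adds $(e_1,e_2)$ to the counters, define the matrix $U$ by
$$Ux=\bigl(0,\ x_1-x_0+e_1(x_3-x_0),\ x_2-x_0+e_2(x_3-x_0),\ x_3-x_0\bigr).$$
Let $\mathbf 1$ be the all-ones $4\times4$ matrix, and put
$$A=\rho\,(\mathbf 1+U/14),\qquad W=5I-\mathbf 1,\qquad |x|_W^2=x^{\mathsf T}Wx,$$
where $\rho\le1/16$ is a small positive rational.

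The entries of $A$ lie in $[0,2\rho]$, so $A$ preserves $[0,1)^4$ and at least halves the maximum norm. Moreover $(Ax)_i-(Ax)_0=\frac{\rho}{14}(Ux)_i$. Hence $x\mapsto Ax$ performs the rule on the encoded counters and preserves $x_3>x_0$.

The matrix $W$ is positive definite, with row sums $1$ and off-diagonal entries $-1$. Also $WA=\rho(\mathbf 1+WU/14)$ is entrywise non-negative, because the entries of $U$ have absolute value at most $2$. Consider the quadratic form
$$G(x,x')=2|x'-Ax|_W^2+|x|_W^2-|x'|_W^2 .$$
Its matrix $S$ has diagonal blocks $W+2A^{\mathsf T}WA$ and $W$, and off-diagonal blocks $-2WA$ and its transpose. For small $\rho$, all off-diagonal entries of $S$ are non-positive and all row sums are non-negative. For every symmetric $S$,
$$z^{\mathsf T}Sz=\sum_{i<j}(-S_{ij})(z_i-z_j)^2+\sum_i\Bigl(\sum_jS_{ij}\Bigr)z_i^2 .$$
So for a suitable integer $D>0$, the amounts $D\,G(x,x')$ and $2D|x|_W^2$ can be paid by fixed sequences of pay instructions.

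The program follows the control of $M$. At every instruction it may pay $2D|x|_W^2$ and go to the target. Otherwise it chooses a rule whose guard holds, guesses $x'$, pays $D\,G(x,x')$ and assigns $x:=x'$. The halting instruction has no rule. By telescoping, an execution $x^0,\dots,x^n$ with matrices $A_1,\dots,A_n$ costs
$$D\Bigl(1+|x^n|_W^2+2\sum_{j=1}^n|x^j-A_jx^{j-1}|_W^2\Bigr).$$

If $M$ does not halt, faithful simulations of increasing length have $x^n\to0$. The optimal cost is then $D$.

Suppose that $M$ halts after $T$ steps. For a sequence of at most $T$ rules, the excess over $D$ is continuous on the compact set of tuples in $[0,1]^{4n}$ that satisfy the guards. It has no zero, since a faithful simulation has $x^n\ne0$. For a longer sequence, the same holds for the first $T+1$ terms of the sum, since no faithful simulation has $T+1$ steps. Only finitely many functions occur here, so the optimal cost exceeds $D$. ∎

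**Sweeps.** A *sweep* with body $P$ is the program
$$p:=0;\quad\text{repeat }\{\text{guess }p'\in(p,1];\ \ P;\ \ p:=p'\}\text{ until }p'=1,$$
where phase $0$ is read as $1$ for $p'$. We call $(p,p')$ the *current arc*. The arcs of one sweep have total length $1$.

**Proof of Theorem 2.2.** Let $\alpha$ be the isolated irrational zero. It is algebraic, of some degree $d\ge2$. Choose a compact interval $J$ with rational endpoints in which $\alpha$ is the only zero. There are $\kappa>0$ and an integer $m\ge1$ such that
$$f(t)\ge\kappa|t-\alpha|^m\qquad(t\in J).$$
Write $\|\cdot\|$ for the distance to the nearest integer. By Liouville's inequality there is $\gamma\in(0,1]$ with $\|j\alpha\|\ge\gamma|j|^{1-d}$ for all integers $j\ne0$.

For $0<\delta\le1$ put $N(\delta)=\lceil2(3/\delta)^d/\gamma\rceil$. We need the following fact.

$(*)$ For every $w$, the points $w+j\alpha$ with $1\le j\le N(\delta)$ meet every open arc of length $\delta/2$.

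Indeed, Dirichlet's theorem gives $1\le q\le3/\delta$ with $\|q\alpha\|<\delta/2$. Since $\|q\alpha\|\ge\gamma q^{1-d}$, the first $\lceil q^{d-1}/\gamma\rceil$ multiples of $q\alpha$ go round the circle in steps shorter than $\delta/2$.

We use nondeterministic machines with three integer counters, initially zero, whose instructions are increments, decrements and assertions $c=0$. Acceptance is undecidable for them. To simulate the positive branch of a two-counter machine, decrement $c$ and then check $c\ge0$ as follows. Repeatedly decrement $c$ while incrementing the third counter, and assert $c=0$. Then move the contents back in the same way.

Let $M$ be such a machine, and put $h=md^2$. Our program consists of $h$ nested sweeps, with the following innermost body.

> *Test.* Set three counter registers to $0$ and guess a timer register $w$. Simulate $M$, using forward and backward rotations for increments and decrements, and comparisons with phase $0$ for assertions. After each instruction, rotate $w$ forward and check that it lies in none of the $h$ current arcs. Finish when $M$ accepts.

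Suppose that $M$ accepts in $n$ instructions. Use arcs shorter than $1/((n+1)h)$ and rotate by exactly $\alpha$. The forbidden initial values of $w$ have measure less than $1$, so every Test can be completed. This run has cost $0$.

Suppose that $M$ does not accept, and consider a completed Test. Let $\delta_1,\dots,\delta_h$ be the lengths of the current arcs, let $\delta$ be the largest, and put $N=N(\delta)$. Let $e$ be the largest error $|t-\alpha|$ of a rotation in this Test.

- If at least $N$ instructions are simulated, then by $(*)$ an exact timer would enter the middle half of the longest arc within $N$ rotations. The actual timer avoids that arc, so $Ne\ge\delta/4$.
- Otherwise, some assertion is passed although the true counter value $c$ satisfies $0<|c|<N$. Then $Ne\ge\|c\alpha\|\ge\gamma N^{1-d}$.

As $N=O(\delta^{-d})$ and $d+1\le d^2$, both cases give $e\ge\gamma'\delta^{d^2}$, where $\gamma'>0$ depends only on $f$. With $\kappa_0=\kappa\gamma'^{\,m}$, the Test therefore costs at least
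$$\kappa_0\,\delta^h\ \ge\ \kappa_0\,\delta_1\cdots\delta_h .$$
Sum this over the arcs of the innermost sweep, then over those of the next sweep, and so on. Each summation removes one factor, so every complete execution costs at least $\kappa_0$.

Finally, run $\lceil1/\kappa_0\rceil$ copies of the program in sequence, and add an edge of price $1$ from the source to the target. The optimal cost is $0$ if $M$ accepts and $1$ otherwise. ∎

## 4 Approximable Subclasses

Sweeps also show what an algorithm must overcome. Take two nested sweeps whose body pays $\delta_1^2+\delta_2^2$. This is at least $2\delta_1\delta_2$, and the optimal cost is $2$. But every non-negative piecewise-linear lower bound on $t^2$ vanishes near $0$, and so gives optimal cost $0$. Such lower bounds therefore do not converge.

If the body pays $\delta_1^3+\delta_2^2$ instead, uniform sweeps cost $\delta_1^2/\delta_2+\delta_2/\delta_1$. This tends to $0$ only when $\delta_1^2\ll\delta_2\ll\delta_1$. We must therefore allow nested loops with unbounded, interdependent numbers of iterations.

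**Tracks and replays.** A *frame* is a tuple $(q;y^1,\dots,y^m)$, where the *state* $q$ belongs to a finite set $Q$ and $y^i\in\mathbb R^{k_i}$. We call the $i$-th component a *line*, its entries *coordinates*, and the distinct numbers among them its *values*. A *step* is a pair of frames. A *track* is a sequence of frames $y_0,\dots,y_n$ with a non-negative weight on each step $(y_{t-1},y_t)$. When we pass to a subsequence, we add up the weights of the steps that are merged.

For $\lambda\ge1$, a *$\lambda$-map* chooses for each line a nondecreasing $\lambda$-Lipschitz function $\mathbb R\to\mathbb R$ and applies it to all coordinates of that line. It does not change states. The image of a step under a $\lambda$-map is a *$\lambda$-copy* of the step, and has the same weight. For example, *clipping* a line to a closed interval, which sends each value to the nearest point of the interval, is a $1$-map.

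The *size* of a word is the least number of letter occurrences in an expression for it that uses concatenation and powers. Thus $((ab)^{100}c)^7$ has size $3$.

**Definition.** A *$(\lambda,K)$-replay* of a track $y$ is a track $z$, together with a word $\sigma$ of size at most $K$, such that the $j$-th step of $z$ is a $\lambda$-copy of the $\sigma_j$-th step of $y$. Different steps may use different maps. We call $\lambda$ the *stretch*. The track $y$ is *$(\lambda,K)$-compressible* if it has a $(\lambda,K)$-replay with the same first and last frames and no greater total weight.

**Lemma 4.1.** *From a rational $\lambda>1$ and the numbers $|Q|,k_1,\dots,k_m$, one can compute $K$ such that every track is $(\lambda,K)$-compressible.*

### 4.1 Proof of Lemma 4.1

We use four operations.

**Mapping and concatenation.** A $\lambda'$-map turns a $(\lambda,K)$-replay into a $(\lambda\lambda',K)$-replay. Concatenating replays adds their sizes and takes the maximum of their stretches.

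**Substitution.** Say that a replay *realizes* a step $(u,v)$ if it leads from $u$ to $v$ and weighs no more than that step. Suppose that each step of a track $y'$ is realized by a $(\lambda,K)$-replay of $y$. Then a $(\lambda',K')$-replay of $y'$ yields a $(\lambda\lambda',KK')$-replay of $y$, with the same ends and no greater weight. To obtain it, replace each copied step by the image of its realization under the same map. The new word arises by substituting words for letters, which gives the size bound.

**Absorption.** If a line takes only $s$ different tuples along a track, we may delete it and record its tuple in the state. This multiplies $|Q|$ by $s$. A compression of the new track gives one of the old track, with the identity function on that line.

**Cutting.** Suppose that the values of a line lie in $[a_0,a_s]$, and let $a_0<\dots<a_s$. Replace the line by $s$ lines. The $j$-th holds the old coordinates clipped to $[a_{j-1},a_j]$, and two constant coordinates $a_{j-1},a_j$.

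If the new track is $(\lambda,K)$-compressible, so is the old one. Indeed, a coordinate that no step changes is not changed by any copy. So in a compression, the functions on the $j$-th line fix $a_{j-1}$ and $a_j$. At each step they glue to a single nondecreasing $\lambda$-Lipschitz function. A coordinate is recovered from its clipped versions $x^j$ as $a_0+\sum_j(x^j-a_{j-1})$.

**The induction.** We give each line one of the following types.

- *Free of width $k\ge1$*, with rank $2k-1$: every frame has at most $k$ values on the line.
- *Pegged of width $k\ge0$*, with rank $2k$: two coordinates have constant values $a<b$, all values lie in $[a,b]$, and every frame has at most $k$ values in $(a,b)$.

Initially line $i$ is free of width $k_i$. Types are inherited by subsequences. We prove the lemma for all $\lambda$ by induction on the multiset of ranks.

Below, *bounded* means bounded by a computable function of $\lambda$, $|Q|$, the $k_i$ and the types. Each inductive step replaces one line by boundedly many lines of smaller rank, possibly none, and keeps the numbers of states and coordinates bounded. The multiset order is well founded, so this gives a terminating recursion for $K$.

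Fix a rational $\mu>1$ with $\mu^5\le\lambda$. Call a track *short* if it is $(\mu,K)$-compressible with $K$ bounded. A line of rank $0$ can be absorbed, so three cases remain. In Cases 2 and 3, all maps are the identity on the other lines.

**Case 1: every line is free of width one.** Suppose first that only one state occurs. Identify frames with points of $\mathbb R^m$, and reflect lines so that $D=y_n-y_0\ge0$. Let $\Delta_t$ be the coordinatewise positive part of $y_t-y_{t-1}$, and let $c_t$ be the weight of this step. Put $S=\sum_t\Delta_t\ge D$ and $\eta=(1-1/\lambda)/(m+1)$.

At most $m/\eta$ steps have $\Delta_t^i>\eta S^i$ for some $i$. Give these multiplicity one. By Carathéodory's theorem for cones, the sum of the vectors $(\Delta_t,c_t)$ over the other steps is a non-negative combination of at most $m+1$ of them. Round its coefficients down and use them as multiplicities. The total weight does not increase, and the new sum $S'$ of the vectors $\Delta_t$ satisfies
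$$S'\ge(1-(m+1)\eta)S=S/\lambda .$$

List the chosen steps with repetitions adjacent, which gives a word of bounded size. On line $i$, give each copy of step $t$ the displacement $(D^i/S'^i)\Delta_t^i$, or $0$ if $S'^i=0$. These are $\lambda$-copies wherever they start, and their displacements sum to $D$.

For several states, use an inner induction on the number of states that occur. Let $q$ be the state of $y_0$. The subsequence of frames with state $q$ is short by the argument just given. The maximal intervals of times avoiding $q$ are short by the inner induction. Concatenation and substitution give stretch $\mu^2$ and bounded size.

**Case 2: some line is free of width $k\ge2$.** Let $a_t$ and $b_t$ be its least and greatest values at time $t$.

*A common point.* If the intervals $[a_t,b_t]$ have a common point $c$, the track is short. To see this, cut the line at $c$ and at two points enclosing all its values. Each frame has at most $k-1$ values strictly on either side of $c$. We get two pegged lines of width $k-1$, and the induction hypothesis applies.

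*Removing excursions.* Consider all tracks with the same ends as $y$ whose steps are $1$-copies of the corresponding steps of $y$, which differ from $y$ only on this line, and which use only values occurring in $y$. There are finitely many. Replace $y$ by one that minimizes the sum, over all steps, of the diameter of the step's values on this line.

For $s<r<t$, the values of $y_r$ now lie in the convex hull of those of $y_s$ and $y_t$. Otherwise, clipping frames $s,\dots,t$ to that hull would increase no diameter, and would decrease the diameter of the first step that leaves it.

It follows that $b_t$ is first nonincreasing and then nondecreasing, while $a_t$ is first nondecreasing and then nonincreasing. Split the track into at most three parts on which both are monotone. If they move in opposite directions, the intervals are nested and have a common point. By reflection, it remains to treat a track on which both are nondecreasing.

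*Rounds.* Put $t_0=0$, and let $t_{j+1}$ be the first $t$ with $a_t>b_{t_j}$. Let $t_r$ be the last time so defined. For $t_j\le t<t_{j+1}$, all intervals $[a_t,b_t]$ contain $b_{t_j}$. So each *round* from $t_j$ to $t_{j+1}$ is short, as is the final round from $t_r$ to $n$.

Choose an integer $M\ge2$ with $M/(M-1)\le\mu$. If $r\le M$, concatenation finishes the proof. Otherwise, the intervals $[a_{t_j},b_{t_j}]$ with $0<j<r$ are disjoint and lie in $G=(b_0,a_n)$. Choose a residue class of $j$ modulo $M$ whose intervals have total length at most $|G|/M$.

Let $\varphi$ be the continuous function that is the identity outside $G$, is constant on each chosen interval, and has constant slope on the rest of $G$. It is a $\mu$-map that fixes $y_0$ and $y_n$. The images of the chosen frames form a track on which the line is free of width one, and this track is short by induction.

Each of its steps is realized by the $\varphi$-image of at most $M+1$ compressed rounds. The same holds for the portions before the first and after the last chosen frame. Substitution and concatenation give stretch $\mu^3$ and bounded size.

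**Case 3: some line is pegged of width $k\ge1$.** Let its pegs be $a<b$. Let $P$ consist of $a$, $b$ and the values of $y_0$ and $y_n$ on this line. It divides $[a,b]$ into at most $2k+1$ *segments*. Choose an even integer $R\ge4$ such that
$$\max\Bigl(\frac{R}{R-2},\ 1+\frac2R,\ 1+\frac{2R+1}{R^2-2R}\Bigr)\le\mu .$$
Divide each segment into $R^3$ equal *cells*, and number all cells from left to right. The first and the last $R^2$ cells of a segment form its two *margins*.

Let $\varphi$ be the continuous function that fixes $P$, is constant on each margin, is affine on the rest of each segment, and is the identity outside $[a,b]$. It is a $\mu$-map that fixes $y_0$ and $y_n$.

Call a frame *thin* if it has $k$ values in the interior of a single cell. These values form its *cluster*, and its only other values are $a$ and $b$. The frames $y_0$ and $y_n$ are not thin.

**Claim.** *If $y_s,\dots,y_t$ are all thin, there is a replay from $\varphi(y_s)$ to $\varphi(y_t)$ of stretch $\mu^4$, bounded size, and weight at most that of $y_s,\dots,y_t$.*

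The claim finishes the proof. Form the track of the $\varphi$-images of the frames that are not thin. Each of its steps is realized by one copied step, or by a replay from the claim between two copied steps. Cut this track at the images of the cell endpoints. All the new lines are pegged of width $k-1$, so the track is short by induction. Substitution gives stretch $\mu^5$ and bounded size.

*Proof of the claim.* Put $t_0=s$. Let $t_{j+1}$ be the first time in $(t_j,t]$ at which the cell number of the cluster differs by more than $R$ from that at time $t_j$. Let $t_r$ be the last time so defined. The $j$-th *piece* runs from $t_j$ to $t_{j+1}-1$, or to $t$ if $j=r$. Its clusters lie in a closed interval $Z$ made of at most $2R+1$ consecutive cells.

If all these cells belong to margins, the $\varphi$-image of the piece has all its values in $P$. That image is short by absorption and induction.

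Otherwise $Z$ lies inside one segment, with at least $R^2-2R$ cells of that segment on either side. Record in the state which coordinates equal $a$ and which equal $b$, and overwrite them by the least value of the cluster. The line becomes free of width $k$, which has smaller rank. Compress the resulting track with stretch $\mu$, clip the line to $Z$, and restore the values $a$ and $b$ as the states prescribe.

Each step of the result is the image of an original step under a nondecreasing $\mu$-Lipschitz function $Z\to Z$, extended affinely so as to fix $a$ and $b$. The slopes of this extension are at most $1+(2R+1)/(R^2-2R)\le\mu$. So the piece is short, and we may apply $\varphi$ to its compression.

In either case, replays of stretch $\mu^2$ and bounded size lead from $\varphi(y_{t_j})$ to $\varphi(y_{t_{j+1}})$, and from $\varphi(y_{t_r})$ to $\varphi(y_t)$, without increasing weight.

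For $0<j<r$, obtain $u_j$ from $y_{t_j}$ by moving the whole cluster to the endpoint of its cell that is farther from the centre of its segment. Put $u_0=y_{t_0}$ and $u_r=y_{t_r}$. We check that
$$(\varphi(u_j),\varphi(u_{j+1}))\ \text{ is a $\mu$-copy of }\ (\varphi(y_{t_j}),\varphi(y_{t_{j+1}})).$$

The values in the latter step form four groups: $a$, the images of the two clusters, and $b$. The groups keep their weak order, and each is either unchanged or collapsed to a point. It therefore suffices to bound the growth of the three gaps between them.

A gap can grow only when an adjacent cluster, in a cell outside the margins, moves away from it. The cluster moves by at most the length of the $\varphi$-image of its cell. The gap contains the images of the next $R$ cells towards the centre of the segment, since the two cell numbers differ by more than $R$. As $R\ge4$, these cells are outside the margins, so their images have that same length. A gap has two ends, so it grows by a factor of at most $1+2/R\le\mu$.

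Each step of the track $\varphi(u_0),\dots,\varphi(u_r)$ is thus realized with stretch $\mu^3$ and bounded size. This track takes boundedly many tuples on our line, so it is short by absorption and induction. Substituting and appending the last piece proves the claim, and with it the lemma. ∎

### 4.2 From Runs to Tracks

Fix an admissible automaton. Rescale time so that all constants in guards and invariants, and all cutting points of the functions $g$, are integers.

We may assume that clocks are bounded. In the first case of admissibility, let $H$ be an integer above all these constants. Any two delays greater than $H$ are interchangeable in a run. So replace each $g$ on $(H,\infty)$ by its infimum there, and bound delays by $H+1$ with an extra clock. Record in the location which original clocks exceed $H$, evaluate their constraints from this record, and reset them on every edge. All clocks now stay at most $2H+1$, and the optimal cost is unchanged. The target becomes a set of locations, which is harmless.

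At a point of a run, let $r_*$ be the fractional part of the current time, and $r_x$ that of the time when $x$ was last reset. Then $\nu(x)=n_x+r_*-r_x$ for a bounded integer $n_x$. We represent this point by a frame with the single line
$$r=(0,\ 1,\ r_*,\ (r_x)_{x\in X})\in[0,1]^k,\qquad k=|X|+3 .$$
Its state consists of the location, the integers $n_x$ and the order type of $r$. The *initial frame* has $r=(0,1,0,\dots,0)$.

A move from $r$ to $r'$ has delay $j+r'_*-r_*$ for a bounded integer $j$. Its *transition* consists of the source state, the edge, $j$, and the order type of $(r,r')$. These data determine the truth of all guards and invariants, and the next state. There are finitely many transitions, and they can be listed.

An *instance* of a transition is a step between its two states in which both tuples begin with $0,1$, and which satisfies its order type with $<$ relaxed to $\le$. Over the moves of one transition, each of the quantities $t$, $\nu(x)$ and $\nu(x)+t$ is either a fixed integer or stays in one interval $(i,i+1)$. The functions $g$ have finite one-sided limits. Hence the cost of these moves extends to a continuous semialgebraic function on the instances of the transition.

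**Lemma 4.2.**

1. *The optimal cost is the infimum of the costs of tracks of instances from the initial frame to a target state.*
2. *Given a rational $\varepsilon>0$, one can compute a rational $\lambda>1$ with the following property. Every $\lambda$-copy of an instance whose tuples still begin with $0,1$ is an instance of the same transition, and costs at most $1+\varepsilon$ times as much.*

**Proof.** (1) Every run gives such a track. Conversely, any sequence of consecutive transitions from the initial state is followed by some run, because a tuple of the source order type always extends to a pair of the required order type. A proper convex combination of this run with a track of instances of the same transitions is again a run. The claim follows by continuity of the costs.

(2) Nondecreasing functions preserve equalities and weak inequalities, so the copy is an instance.

Consider one of the quantities $t$, $\nu(x)$, $\nu(x)+t$ that is not a fixed integer. Write its old and new values as $i+s$ and $i+s'$, with $s,s'\in[0,1]$. One of $s$ and $1-s$ is a difference $u-v$ of coordinates with $u\ge v$, and the other is $(1-u)+(v-0)$. Hence
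$$s'\le\lambda s,\qquad 1-s'\le\lambda(1-s),\qquad |s'-s|\le\lambda-1 .$$

Let $h$ be the continuous extension of $s\mapsto g(i+s)$ from $(0,1)$ to $[0,1]$. Either $h=0$, or $h$ is positive on $(0,1)$. In the latter case $h(s)\sim cs^a$ at $0$ with $a\ge0$, and similarly at $1$.

Given $\eta>0$, we therefore have $h(s')\le(1+\eta)h(s)$ for all such $s,s'$ once $\lambda$ is close enough to $1$. Near the endpoints this follows from the asymptotics and the first two inequalities. Elsewhere it follows from the third, by positivity and uniform continuity.

Prices are polynomials with non-negative coefficients in such terms, so a suitable $\lambda$ exists. The required property of $\lambda$ is a first-order sentence over the reals, so one can be found by search. ∎

## 5 Size-Bounded Cost-Optimal Reachability Problem

**Definition.** A *plan of size $K$* is an expression built from at most $K$ occurrences of instances by concatenation and by powers with integer exponents at least $2$. Its *weight* is the total cost of the word that it denotes. It is *$\lambda$-feasible* if there is a track from the initial frame to a target state whose successive steps are $\lambda$-copies of the letters of this word.

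**Lemma 5.1.** *Given $K$ and rationals $\lambda>1$ and $\varepsilon>0$ such that a $\lambda$-feasible plan of size $K$ exists, one can compute an algebraic number $V$ such that the infimum of the weights of these plans lies in $[V,(1+\varepsilon)V]$.*

### 5.1 Encoding in the Theory of the Reals

This subsection proves Lemma 5.1. The transitions of a feasible plan must form a path from the initial state to a target state. This condition does not depend on the exponents, and we consider only plans that satisfy it.

**Feasibility as a distance.** Write an instance as $s\in\mathbb R^{2k}$. A vector $z\in\mathbb R^{2k}$ is a $\lambda$-copy of $s$ exactly when
$$z_v-z_u\le\lambda\max(s_v-s_u,0)\qquad\text{for all }u,v. \tag{1}$$
For sufficiency, interpolate linearly between the points $(s_u,z_u)$.

Associate with $s$ the complete digraph on $k$ left and $k$ right vertices, with the right-hand sides of (1) as arc lengths. For a word, glue the right vertices of each graph to the left vertices of the next. Let $D$ be the distance from coordinate $1$ of the first layer to coordinate $2$ of the last layer. These coordinates must have the values $0$ and $1$.

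The plan is feasible exactly when $D\ge1$. Necessity follows by summing (1) along a path. For sufficiency, assign to each vertex its distance from the source, divided by $D$. This satisfies (1). Arcs of length zero ensure that every layer begins with $0,1$, and that the first layer is the initial frame.

**Distances as matrix products.** For $\beta,\beta'\in\{-1,0,1\}^k$, let $A_s(\beta,\beta')$ be the least total length of a set of arcs in the graph of $s$ with net outflow $\beta$ at the left vertices and net inflow $\beta'$ at the right vertices. It is $\infty$ if there is no such set.

Then $D$ is the $(e_1,e_2)$ entry of the min-plus product of the matrices $A_s$ along the word, where $e_1,e_2$ are unit vectors. Indeed, a simple path splits into such sets of arcs. Conversely, compatible sets of arcs form a unit flow, which contains a path, and all lengths are non-negative.

**Powers.** Let $A$ be a $d\times d$ min-plus matrix with entries in $[0,\infty]$, and put $\omega=d!$. For integers $r\ge r_0=d^2+d\omega$ and $m\ge1$,
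$$(A^{r+m\omega})_{uv}=\min_{w}\ \min_{0\le i\le r}\Bigl((A^i)_{uw}+m\,(A^\omega)_{ww}+(A^{r-i})_{wv}\Bigr). \tag{2}$$

Each finite term on the right is the weight of a walk with $r+m\omega$ arcs, which proves "$\le$".

For the converse, take an optimal walk, and mark the first visit to each vertex. Remove simple cycles between consecutive marks and after the last mark. This leaves a walk with at most $d^2$ arcs that visits the same vertices. Group the removed cycles with equally many arcs into bundles of $\omega$ arcs each. Fewer than $d\omega$ arcs remain ungrouped, so there are at least $m$ bundles.

Set $m$ bundles aside and reinsert all other cycles. This gives a walk with $r$ arcs through the same vertices. Let $w$ lie on a cycle of least mean weight among those set aside. Repeating that cycle shows that $m(A^\omega)_{ww}$ is at most the weight set aside. This proves (2).

**Optimization.** After directly nested powers are merged, a plan of size $K$ has fewer than $2K$ powers, and there are finitely many shapes. Take $d=3^k$, and choose an integer $m_0\ge1$ with $(1+1/m_0)^{2K}\le1+\varepsilon$. Enumerate the shape, the transition at each leaf, and for each exponent one of the following:

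- an explicit value less than $r_0+m_0\omega$;
- the form $r+m\omega$, with a fixed $r\in[r_0,r_0+\omega)$ and an unknown $m\ge m_0$.

Now let the unknowns $m$ be real, and use (2) to define the corresponding powers. Which matrix entries are infinite depends only on the enumerated choices. The finite entries, and the weight of the plan, are semialgebraic functions of the instances and the unknowns $m$. We can therefore compute the infimum $V$ of the weight, over all choices, subject to $D\ge1$.

Every feasible plan is a solution of this relaxation, so its weight is at least $V$. Conversely, round the unknowns $m$ of a solution up to integers. No matrix entry decreases, so the result is a feasible plan. Its weight grows by a factor of at most $(1+1/m_0)^{2K}\le1+\varepsilon$. ∎

### 5.2 Proof of Theorem 2.3

If $\ell=\ell'$, the optimal cost is $0$. Otherwise it is finite exactly when a target state is reachable in the finite graph of transitions. Assume that it is. Compute $\lambda$ by Lemma 4.2, then $K$ by Lemma 4.1, and then $V$ by Lemma 5.1.

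A run to the target gives a track of instances, weighted by their costs. By Lemma 4.1, it yields a $\lambda$-feasible plan of size $K$ whose weight is at most the cost of the run. Thus Lemma 5.1 applies, and $V\le\mathrm{OptCost}(\ell,\ell')$.

Conversely, take a $\lambda$-feasible plan of weight $w$, and a track that witnesses its feasibility. Every tuple of this track begins with $0,1$, since no instance changes these two coordinates. By Lemma 4.2, it is a track of instances and $\mathrm{OptCost}(\ell,\ell')\le(1+\varepsilon)w$. Hence
$$V\le\mathrm{OptCost}(\ell,\ell')\le(1+\varepsilon)^2V .$$
Running the algorithm with $\min(\varepsilon,1)/3$ in place of $\varepsilon$ proves the theorem. ∎

## 6 Conclusion and Future Work

For non-negative polynomial delay prices with rational coefficients, optimal costs can be approximated exactly when the zeros of the prices are rational. In terms of degree, linear prices can be optimized exactly, quadratic and cubic prices can be approximated but have an undecidable threshold problem, and quartic prices cannot in general be approximated.

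Two questions remain. First, our algorithm establishes computability only, and we give no elementary bound on its running time. Second, Corollary 2.4 assumes finitely many zeros. Theorem 2.3 allows a price to vanish on intervals with rational endpoints, but neither theorem covers a one-sided irrational threshold such as $\max(0,t-\sqrt2)^2$.
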